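\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}

\begin{document}

\title[A weak maximum principle uniform in the jumps]
{A Weak Maximum Principle for Finite Elements, Uniform in the Coefficient Jumps, on Mildly Graded Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear finite elements for a diffusion equation in two or three dimensions whose coefficient is a positive constant on each simplex of a fixed initial triangulation. We prove that every discrete harmonic function is bounded by a constant times the maximum of its Dirichlet data, and that the constant depends neither on the values of the coefficient nor on the meshsize. The grid must be shape regular and either quasi-uniform or mildly graded, with a grading threshold that is also independent of the coefficient. No angle condition, convexity or quasi-monotonicity is assumed. The proof is by compactness. It rests on an estimate for releasing a single Dirichlet node and on a Liouville theorem at edges where several materials meet. An example shows that the constant can grow exponentially with the number of subdomains.
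\end{abstract}

\maketitle

\section{Introduction}

We study the pointwise stability of linear finite elements for the interface problem
\begin{equation}\label{eq:model}
-\nabla\cdot(a\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_D,\qquad a\,\partial_nu=0\ \text{ on }\partial\Omega\setminus\Gamma_D .
\end{equation}
Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded connected Lipschitz polytope. It has a conforming triangulation $\T_0$ into closed simplices $\Omega_1,\dots,\Omega_M$, and $\Gamma_D$ is a nonempty union of boundary facets of $\T_0$. On $\Omega_i$ the coefficient is an arbitrary constant $a_i>0$. The solution satisfies $|u|\le\max|g|$ whatever the $a_i$ are. We ask whether the finite element solution inherits this bound, up to a factor independent of the $a_i$ and of the grid.

Most of the theory that is robust in the jumps is set in the weighted energy norm. Dryja, Sarkis and Widlund \cite{DSW} obtained uniform multilevel estimates for quasi-monotone coefficients, and Oswald \cite{Oswald} showed that such estimates fail in general. Xu and Zhu \cite{XuZhu} proved that, up to logarithms, the failure is confined to a fixed number of eigenvalues. Chen, Holst, Xu and Zhu \cite{CHXZ} carried this over to bisection grids, and their paper is our starting point. The energy norm, however, says almost nothing about a subdomain with a small coefficient. Passing from it to the maximum norm costs a factor $(\max a_i/\min a_i)^{1/2}$ and, in three dimensions, the factor $h_{\min}^{-1/2}$ of the discrete Sobolev inequality. Estimates in norms that do not involve the coefficient were obtained in \cite{KW} for two materials, under assumptions on the geometry.

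If no element has an obtuse dihedral angle, the discrete maximum principle holds with constant one for all $a_i$ \cite{CR}; see \cite{DSS} for H\"older estimates on such grids and \cite{Sharp} for recent conditions linking the grid and the contrast. Bisection in three dimensions leaves this class at once, since a child of the Kuhn simplex has a dihedral angle of $120^\circ$. Without an angle condition, Schatz \cite{Schatz} proved a weak maximum principle for the Laplacian on polygons, and Leykekhman and Li \cite{LL} proved it on convex polyhedra, both for quasi-uniform grids. These proofs use elliptic regularity, which is not uniform in the jumps at cross points. On a fixed grid, bounds independent of the weights follow from the theory of weighted least squares \cite{Stewart,Vavasis}, but they depend on the grid. We know of no earlier result without an angle condition that is uniform in both the grid and the jumps.

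Let $\T$ be a conforming triangulation that refines $\T_0$, and let $\rho_\tau$ be the inradius of $\tau\in\T$. We assume that there is a function $h$ on $\overline\Omega$ with
\begin{equation}\label{eq:G}
\operatorname{diam}\tau\le h(x)\le C_0\rho_\tau\quad(x\in\tau\in\T),\qquad |h(x)-h(y)|\le\mu|x-y| .
\end{equation}
Quasi-uniform grids have $\mu=0$. For every $\mu>0$ the ratio $h_{\max}/h_{\min}$ is unrestricted. Demlow and Stevenson \cite{DS} showed that adaptive bisection can maintain a mild grading of this type without losing optimal complexity.

\begin{theorem}\label{th:main}
There are constants $\mu_0>0$ and $C$, depending only on $\T_0$, $\Gamma_D$ and $C_0$, with the following property. If $\T$ satisfies \eqref{eq:G} with $\mu\le\mu_0$, then for all $a_1,\dots,a_M>0$ every linear finite element solution of \eqref{eq:model} satisfies
\[
\|u_h\|_{L^\infty(\Omega)}\le C\,\|u_h\|_{L^\infty(\Gamma_D)} .
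\]
\end{theorem}

The theorem covers checkerboards, and inclusions that touch along an edge or at a vertex, such as the test problem of \cite{CHXZ}. The proof does not give values for $\mu_0$ and $C$.

There are three steps. First, a discrete chain rule shows that releasing one Dirichlet node at worst squares the stability constant, up to a fixed factor and for every coefficient. This disposes of the cross points. Second, we subtract $u_h$ from its largest local average and magnify the difference at a place where a Harnack inequality is violated. The difference may have different orders of magnitude in different subdomains, so each subdomain is normalized separately, and the limit is a triangular system of boundary value problems on cones. Third, we analyze the solutions of this system that have nonnegative averages. The delicate case is an edge, whose discrete capacity decays only logarithmically. The general scheme of compactness and Liouville theorems is modelled on \cite{AL}, and the weighted norms near an edge are those of \cite{Kondratev}.

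Section \ref{sec:pre} contains the release estimate. Section \ref{sec:limit} introduces the limit problems, and Section \ref{sec:pos} studies their nonnegative solutions. Theorem \ref{th:main} is proved in Section \ref{sec:proof}. Section \ref{sec:ex} shows that $C$ must depend on $\T_0$.

We write $x\lesssim y$ for $x\le Cy$, and $x\eqsim y$ for a two-sided bound. The mean of $f$ over a set $S$ is $\av fS$, and $B_R=B(0,R)$.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and standard inequalities}
Let $\V$ be the space of continuous piecewise linear functions, with nodal basis $\{\phi_z\}$ and nodal interpolant $\I$. Put $A(u,v)=\int_\Omega a\nabla u\cdot\nabla v$. Given a set $D\supset\Gamma_D$, we call $u\in\V$ \emph{harmonic off $D$} if $A(u,\phi_z)=0$ for all nodes $z\notin D$. Let $\Lambda(D)$ be the supremum of $\|u\|_{L^\infty}$ over such $u$ with $|u|\le1$ at the nodes in $D$. We have to bound $\Lambda(\Gamma_D)$.

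Let $\zeta\ge0$ be Lipschitz, $v\in\V$, and $\zeta_\tau=\max_\tau\zeta$. Comparing nodal values gives
\begin{equation}\label{eq:super}
|\nabla\I(\zeta^2v)-\zeta_\tau^2\nabla v|\lesssim\zeta_\tau\|\nabla\zeta\|_{L^\infty(\tau)}\|v\|_{L^\infty(\tau)}\quad\text{on }\tau .
\end{equation}
Testing with $\I(\zeta^2v)$ therefore yields Caccioppoli inequalities as in the continuous case. We shall also use
\begin{equation}\label{eq:nash}
\av{v^2}S^{1/2}\lesssim\eta^{-d/2}\av{|v|}S+\eta R\,\av{|\nabla v|^2}S^{1/2},\qquad0<\eta\le1,
\end{equation}
for convex sets $S$ whose diameter and inradius are comparable to $R$.

\subsection{Releasing a node}

\begin{lemma}\label{lm:release}
For every node $z\notin D$ we have $\Lambda(D)\le C\Lambda(D\cup\{z\})^2$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Put $D'=D\cup\{z\}$. Let $u$ be harmonic off $D$, with $|u|\le1$ at the nodes in $D$. Let $v$ be harmonic off $D'$, with value $1$ at $z$ and $0$ at the nodes in $D$. Then $u'=u-u(z)v$ satisfies $\|u'\|_{L^\infty}\le\Lambda(D')$.

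Let $F(t)=\sin^2(\pi t/2)$ and $\psi=\I F(v)$. Since $A(u,v)=0$, and $\psi=v$ at the nodes in $D'$,
\[
u(z)A(v,v)=-A(u',v)=-A(u',\psi).
\]
For any node $y$, Taylor's formula at $v(y)$ gives
\[
|A(\psi,\phi_y)-F'(v(y))A(v,\phi_y)|\lesssim\sum_{\tau\ni y}a|_\tau\,\rho_\tau^{d-2}(\operatorname{osc}_\tau v)^2\lesssim\sum_{\tau\ni y}\int_\tau a|\nabla v|^2 .
\]
The product $F'(v(y))A(v,\phi_y)$ vanishes at every node, because $F'(0)=F'(1)=0$. Hence $\sum_y|A(\psi,\phi_y)|\lesssim A(v,v)$, and so $|u(z)|\lesssim\Lambda(D')$. Finally, $\|u\|_{L^\infty}\le\Lambda(D')\max\{1,|u(z)|\}$.
\end{proof}

\subsection{A sequence of counterexamples}\label{sec:seq}
Suppose from now on that Theorem \ref{th:main} is false. Then, for each $n$, the constant $\Lambda(\Gamma_D)$ is unbounded over the coefficients and the grids with $\mu\le n^{-2}$. By Lemma \ref{lm:release} it is bounded on grids with a bounded number of nodes. We may therefore assume $\min h\le n^{-2}$, and hence $\max h\lesssim n^{-2}$. Put
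\[
D_n=\Gamma_D\cup\bigcup_{p}\big(\overline{B(p,nh(p))}\cap\overline\Omega\big),
\]
where $p$ runs over the vertices of $\T_0$. The number of added nodes is bounded in terms of $n$, so $\Lambda(D_n)$ is unbounded as well. We obtain grids, coefficients and functions $u_n$, harmonic off $D_n$, with
\begin{equation}\label{eq:seq}
\max u_n=\|u_n\|_{L^\infty}=1,\qquad|u_n|\le1/n\ \text{ at the nodes in }D_n .
\end{equation}

We omit the index $n$ from $a_i$ and $h$, and pass to subsequences without comment. We may assume that $a_1\ge\dots\ge a_M$ and that every product of integer powers of the $a_i$ converges in $[0,\infty]$. Two indices belong to the same \emph{class} if $a_i/a_j$ has a finite positive limit. If $a_i/a_j\to\infty$, we call $i$ \emph{stiffer} than $j$. The \emph{owner} $o(x)$ of a point $x$ is the smallest $i$ with $x\in\Omega_i$.

\section{Limit Problems on Cones}\label{sec:limit}

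\subsection{Configurations}
Magnify $\T_0$ about points $x_n$, by factors for which all vertices of $\T_0$ recede to infinity. Among the subsimplices that stay at bounded distance there is a smallest one, $F$. Put the origin at the nearest point of $F$. On every fixed ball, the simplices $\Omega_i\supset F$ eventually coincide with their tangent cones $K_i$.

If $\dim F\ge d-1$, the cones are the whole space, or one or two half-spaces. This is the \emph{flat} case. Otherwise $d=3$ and the cones are wedges around an \emph{axis}. This is the \emph{edge} case, and $(r,\theta)$ denote polar coordinates about the axis.

We normalize functions on $K_i$ by positive numbers $N_i$, depending on $n$, such that
\begin{equation}\label{eq:norm}
N_o\lesssim N_i,\qquad a_iN_i\lesssim a_oN_o\qquad\text{whenever }x\in K_i\text{ and }o=o(x).
\end{equation}
Write $i\approx j$ if $N_i/N_j$ has a finite positive limit, and $i\sim j$ if $a_iN_i/(a_jN_j)$ has one. Changing the $N_i$ by bounded factors, we arrange that $N_i=N_j$ for $i\approx j$. We then choose constants $b_i>0$ with $a_iN_i/(a_jN_j)\to b_i/b_j$ for $i\sim j$. The cones, their order and classes, the two relations and the $b_i$ form a \emph{configuration}.

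If the magnification is $1/h(x_n)$, the grids converge locally to a grid satisfying \eqref{eq:G} with $h\equiv1$. Suppose that discrete harmonic functions, divided by $N_i$ on $K_i$, converge to $w_i$. By \eqref{eq:norm}, at each node $z$ with owner $o$, and for each $K_i\ni z$,
\begin{equation}\label{eq:sys}
w_i(z)=\begin{cases}w_o(z),&i\approx o,\\0,&\text{otherwise},\end{cases}
\qquad\qquad\sum_{j\sim o}b_j\int_{K_j}\nabla w_j\cdot\nabla\phi_z=0 .
\end{equation}
A family $w=(w_i)$ of finite element functions satisfying \eqref{eq:sys} on such a grid is a \emph{discrete solution}.

A \emph{block} is a maximal face-connected union of cones of one class. It is \emph{pinned} if it shares a face with a stiffer block, and \emph{free} otherwise. Let $T$ be the union of the cones of the stiffest class. By \eqref{eq:norm}, both relations hold between the cones of one block, and between the cones of $T$. In particular $w$ is continuous on these sets.

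Let $K_i\subset P$ and $K_j\subset Q$ have a common point $x$, where $P$ and $Q$ are blocks of different classes. We say that $Q$ \emph{drives $P$ by values} if $j=o(x)$ and $i\approx j$. We say that $Q$ \emph{drives $P$ by flux} if $i=o(x)$ and $i\sim j$. In the second case $w_Q=0$ on $P\cap Q$, and $N_Q/N_P\to\infty$. In both cases
\begin{equation}\label{eq:order}
N_Q\gtrsim N_P,\qquad a_QN_Q^2/(a_PN_P^2)\to\infty .
\end{equation}
Thus the driving relation has no cycles, and we can argue by induction, treating drivers first. Driving that does not take place across a face takes place through the axis and involves $T$.

For a function on a given family of cones we put
\[
H(R)^2=\frac1{|B_R|}\sum_ib_i\int_{B_R\cap K_i}w_i^2,\qquad E(R)=R^{2-d}\sum_i\int_{B_R\cap K_i}|\nabla w_i|^2 .
\]
Polynomial growth refers to $H$. We call $w$ \emph{$\sigma$-nonnegative} if $\av{w_i}{B(x,\sigma)\cap K_i}\ge0$ for all $i$ and all $x\in K_i$. For $\sigma=0$ this means $w\ge0$. By Poincar\'e's inequality, a $\sigma$-nonnegative function satisfies
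\begin{equation}\label{eq:neg}
\int_S(|w_i|-w_i)\lesssim\sigma\int_{(S+B_\sigma)\cap K_i}|\nabla w_i|\qquad(S\subset K_i).
\end{equation}

\subsection{Homogeneous functions}
Let $v$ be a continuous finite element function on a union $K$ of cones. We call it \emph{homogeneous} if at each node $z$ either $v(z)=0$ or $\int_Kb\nabla v\cdot\nabla\phi_z=0$. Such a function satisfies $E(R)\lesssim H(2R)^2$ for $R\ge R_0$, where $R_0$ is a fixed constant.

Let $\Phi_R$ be the radial $C^{1,1}$ function supported in $\overline B_{2R}$ with
\[
-\Delta\Phi_R=|B_R|^{-1}1_{B_R}-|B_{2R}|^{-1}1_{B_{2R}} .
\]
Then $\Phi_R\ge0$, $\Phi_R\eqsim R^{2-d}$ on $B_R$, and $|D^j\Phi_R|\lesssim R^{2-d-j}$ for $j\le2$. Its normal derivative vanishes on all faces of the cones.

\begin{lemma}\label{lm:mono}
Let $v$ be homogeneous.
\begin{enumerate}
\item[(i)] $H(R)\lesssim H(R')$ for $R_0\le R\le R'$.
\item[(ii)] If $v\ne0$ and $H(R)^2\lesssim E(R)\log R$ for large $R$, then $H(R)\gtrsim(\log R)^{c_1}$ for large $R$ and some $c_1>0$. This applies if $v\ne0$ vanishes on the axis.
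\item[(iii)] If the equation holds at every node and $H$ is bounded, then $v$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=H^2$. Integration by parts gives
\[
Y(R)-Y(2R)=2\int b\nabla v\cdot\nabla(\Phi_Rv)-2\int b\,\Phi_R|\nabla v|^2 .
\]
In the first integral we may subtract $\I(\Phi_Rv)$ from $\Phi_Rv$. On each element the gradient of the difference is $\lesssim R^{-d}\max|v|+R^{1-d}|\nabla v|$. Hence
\begin{equation}\label{eq:mono}
Y(R)+cE(R)\le Y(2R)+CR^{-1}Y(8R).
\end{equation}
For $Y^*(R)=\max\{Y(R),Y(2R),Y(4R)\}$ this gives $Y^*(R)\le(1+C/R)Y^*(2R)$, and (i) follows.

Under the hypothesis of (ii) we get $Y(R)\le(1-c/\log R)Y^*(2R)$ for large $R$. Three applications give $Y^*(R)\le(1-c/\log4R)Y^*(8R)$, and iteration proves the lower bound. The discrete Sobolev inequality on an edge \cite[Lemma 2.4]{BX}, together with Poincar\'e's inequality, gives
\[
H_{v-\bar v}(R)^2\lesssim E(R)\log R,
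\]
where $\bar v$ is the mean of $v$ on the part of the axis in $B_{R/2}$. This proves the last claim of (ii). In the flat case the same inequality holds with the volume mean.

In (iii), summing \eqref{eq:mono} shows that $\sum_jE(2^j)<\infty$. So $jE(2^j)\to0$ along a subsequence. Applying (i) to $v-\bar v$ at these scales shows that $v$ is constant.
\end{proof}

\begin{lemma}\label{lm:osc}
The functions \eqref{eq:seq} satisfy $\max_\tau\operatorname{osc}_\tau u_n\to0$.
\end{lemma}

\begin{proof}
Otherwise choose an offending element and a node $x_n\notin D_n$ of it, magnify by $1/h(x_n)$, and take $N_i=1$. The vertices of $\T_0$ recede to infinity. The limit $u$ is bounded, continuous and not constant. It vanishes at limits of nodes in $D_n$ and satisfies \eqref{eq:sys} at all other nodes.

Suppose that $D_n$ recedes to infinity. By Lemma \ref{lm:mono}(iii), $u$ is constant on $T$, and we subtract this constant. On the next class, $u$ is then homogeneous and vanishes on the axis or on the interface plane. It is zero by Lemma \ref{lm:mono}(ii). Continuing through the classes gives $u=0$.

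Suppose that $D_n$ stays at bounded distance. If $\Gamma_D$ does so, then $u$ vanishes on the axis or on the boundary plane. If a ball about a vertex $p$ does so, then $p\in F$, and $u$ vanishes on a half-space whose normal is parallel to $F$. In each case $H^2\lesssim E\log R$ on every cone. The same induction, now starting from $T$, gives $u=0$.
\end{proof}

\section{Nonnegative Solutions of the Limit Problems}\label{sec:pos}

A family $\cS$ of blocks is \emph{closed} for $w$ if it contains all or none of the blocks of $T$, and if every driver of one of its blocks either belongs to $\cS$ or carries the zero function. We fix $0<\delta\le1/20$, small in terms of $C_0$ and the configuration.

\subsection{Continuous solutions}
A \emph{continuous solution} on $\cS$ satisfies $\nabla\cdot(b\nabla w)=0$ weakly in each block $P\in\cS$, away from the axis, with the following conditions on the faces.
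\begin{itemize}
\item On a face shared with a stiffer block $Q$, we have $w_P=w_Q$ if $Q$ drives $P$, and $w_P=0$ otherwise.
\item On any other face, $b_P\partial_{n_P}w_P=-b_Q\partial_{n_Q}w_Q$ if the neighbor $Q$ drives $P$, and $\partial_{n_P}w_P=0$ otherwise.
\end{itemize}
In the flat case we require $H^1_{\rm loc}$ regularity on each block. In the edge case we require it on the free blocks, and we require their flux data to vanish. On pinned blocks we require $r^{\delta}\nabla w$ and $r^{\delta-1}w$ to be square integrable on bounded sets.

We are interested in the Harnack inequality
\begin{equation}\label{eq:harnack}
\sup_{B(x,3\rho)\cap K_j}w_j\le C_H\av{w_i}{B(x,\rho)\cap K_i},\qquad x\in K_i\cap K_j .
\end{equation}
Call $(i,j)$ a \emph{face pair} if $i=j$, or if $K_i$ and $K_j$ share a face and $K_j$ lies in the block of $K_i$ or drives it. For $i\ne j$, the point $x$ is taken on that face.

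\begin{lemma}\label{lm:cont}
Let $w$ be a $\sigma$-nonnegative continuous solution of polynomial growth on a closed family. Then $w\ge0$, and $w$ is constant on each free block. On each block it is either zero or positive in the interior. Moreover, \eqref{eq:harnack} holds for all face pairs and all $\rho>0$, with $C_H$ depending only on the configuration.
\end{lemma}

\begin{proof}
In the flat case choose any axis (a point if $d=2$), lying in the plane if there is one. For a block $P$ let $\lambda^2$, with $\lambda\ge0$, be the first eigenvalue of $-(b\Theta')'=\lambda^2b\Theta$ under the homogeneous boundary conditions of $P$. Let $\Theta_P\ge0$ be the eigenfunction. Then $\lambda=0$ exactly when $P$ is free.

We show by induction that $w_P$ is a sum of terms $c\,r^\nu\Theta(\theta)$ with $c\ge0$ and $\nu\ge0$. The pairs $(\nu,\Theta)$ come from a finite list determined by the configuration, and each $\Theta$ is positive apart from simple zeros on Dirichlet faces.

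By the induction hypothesis, the data of $P$ are sums of Dirichlet terms $cr^\nu$ and flux terms $cr^{\nu-1}$ with $c>0$. A free block can have data only in the flat case, and then $\nu=1$. Each term has a particular solution $r^\nu\Theta$, with an additional term containing $\log r$ in case of resonance. By Green's formula in $\theta$, its component along $\Theta_P$ is a positive multiple of
\begin{equation}\label{eq:proj}
r^\nu/(\lambda^2-\nu^2)\quad(\nu\ne\lambda),\qquad\qquad-r^\lambda\log r\quad(\nu=\lambda).
\end{equation}

Subtracting the particular solutions leaves a solution $v$ with zero data. It has locally finite energy. To see this on a pinned block, test with $\min\{1,r/\varepsilon\}^{2\delta}\chi^2v$, where $\chi$ is a radial cutoff. The terms containing the derivative of the weight carry a factor $\delta$ and are absorbed by Poincar\'e's inequality in $\theta$. Then let $\varepsilon\to0$.

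Expand $v$ in eigenfunctions on the spherical section of $P$. By polynomial growth it is a finite sum of functions $|x|^\nu Y(x/|x|)$. The positive solution $r^\lambda\Theta_P$ belongs to the first eigenvalue, which is simple. All others have $\nu>\lambda$ and are orthogonal to it on spheres, so they change sign.

The leading term of $w_P$ at infinity is nonnegative, because the averaging radius tends to zero under rescaling. If $w_P\ne0$, its projection on $r^\lambda\Theta_P$ over large spheres is therefore positive. By \eqref{eq:proj}, this projection would be negative if some datum had $\nu\ge\lambda$. Hence all data have $\nu<\lambda$. The angular problems for these $\nu$ are coercive, so their solutions are positive apart from simple zeros at endpoints with zero Dirichlet data. If $v\ne0$, it contains the leading term of $w_P$, and thus $v=cr^\lambda\Theta_P$ with $c>0$. This completes the induction.

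Each term $r^\nu\Theta$ satisfies \eqref{eq:harnack} within its block, as one sees by considering $\rho\ll r(x)$ and $\rho\gtrsim r(x)$ separately. Each term of a driver produces a term in the driven block with the same $c$ and $\nu$, whose profile is positive on the common face. Summing over the terms gives \eqref{eq:harnack} for all face pairs.
\end{proof}

\begin{lemma}\label{lm:flat}
In a flat configuration, \eqref{eq:harnack} holds for face pairs if $w$ is a nonnegative continuous solution in $B(x,20\rho)$ only.
\end{lemma}

\begin{proof}
If there is only one class, or if $x$ is at distance at least $4\rho$ from the plane, this is Moser's inequality \cite{Moser}, after reflection at a Neumann boundary.

Otherwise let $K_1$ be the stiffer side. Let $v=w_1+(b_2/b_1)w_2^*$ if $K_2$ drives $K_1$, where $w_2^*$ is the reflection of $w_2$, and let $v=w_1$ otherwise. Then $v\ge0$ has an even harmonic extension. It is therefore comparable to a constant $v_0$ on the ball of radius $15\rho$ about the foot of $x$ on the plane. Whichever side is a driver is bounded by $Cv_0$ there.

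Each $w_i$ is nonnegative and harmonic in a half-ball, with boundary values $0$ or $v$ on the plane. By the Poisson formula, $\av{w_i}{B(x,\rho)\cap K_i}$ controls the supremum of $w_i$ on the half-ball of radius $7\rho$. It also controls $v_0$ when the boundary values are $v$, which is the case on a driven side.
\end{proof}

\subsection{Large scale limits of discrete solutions}
For the rest of this section the configuration is of edge type. A discrete solution is \emph{reduced} on a closed family $\cS$ if it vanishes on every block that drives a free block of $\cS$ by flux, and if it is constant on $T$ whenever $\cS$ contains $T$. Put $\tilde r=1+r$ and
\[
\tn v_{s,R}^2=\int_{B_R}\tilde r^{2s}\big(|\nabla v|^2+\tilde r^{-2}v^2\big),
\]
where the integral is taken cone by cone. We omit $R$ when $R=\infty$. For $v$ supported in $B_R$, Hardy's inequality in $r$ gives
\begin{equation}\label{eq:hardy}
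\tn v_{\delta}\lesssim R^\delta\|\nabla v\|_{L^2}.
\end{equation}

A finite element function on a wedge can be extended to an adjacent wedge so that it vanishes at the nodes of the far face off the axis. To do so, reflect and rescale the angle, multiply by an angular cutoff, and apply the operator of \cite{SZ}. Within a bounded distance of the axis, assign the nodal values directly. This extension is bounded in the norms $\tn\cdot_{s,R}$ for $|s|\le1$, up to a bounded enlargement of the ball. The same holds for changing the nodal values on the axis to those of another function, or to zero.

\begin{lemma}\label{lm:blow}
If $w$ is reduced on $\cS$, then on $\cS$
\begin{equation}\label{eq:cacc}
\tn w_{\delta,R}\lesssim R^{1/2+\delta}H(CR),\qquad R\ge R_0 .
\end{equation}
Consequently, let $w^{(j)}$ be reduced on $\cS$ and $k_j$-nonnegative, possibly on different grids. Suppose that $R_j\to\infty$, $k_j/R_j\to\sigma<\infty$, and $H_{w^{(j)}}(tR_j)\lesssim t^m$ for $t\ge1$. Then a subsequence of $w^{(j)}(R_j\,\cdot)$ converges in $L^2$ on bounded sets to a $\sigma$-nonnegative continuous solution of polynomial growth.
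\end{lemma}

\begin{proof}
On a free block, $w$ has a constant value $e_P$ on the axis, which is either zero or the value on $T$. The function $w-e_P$ is homogeneous, so $\|\nabla w\|_{L^2(B_R\cap P)}\lesssim R^{1/2}H(2R)$. Now \eqref{eq:cacc} follows from \eqref{eq:hardy}.

On a pinned block $P$, subtract an extension of the Dirichlet data, including those on the axis, and call the result $v$. Test with $\psi=\I(\zeta^2v)$, where $\zeta=\chi\tilde r^\delta$ and $\chi$ is a radial cutoff at scale $R$. Extend $\psi$ into each flux driver $Q$. By \eqref{eq:sys}, the flux term is $\lesssim\tn{w_Q}_{\delta,CR}\tn\psi_{-\delta}$.

We have $|\nabla\zeta|\lesssim\delta\zeta/\tilde r+\tilde r^\delta/R$. Since $v$ vanishes on a face and $\zeta$ does not depend on $\theta$, we also have $\|\zeta v/\tilde r\|_{L^2}\lesssim\|\zeta\nabla v\|_{L^2}$. For small $\delta$, estimate \eqref{eq:super} therefore gives
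\[
\tn{w_P}_{\delta,R}\lesssim R^{\delta-1}\|w_P\|_{L^2(B_{CR})}+\sum_{Q\text{ drives }P}\tn{w_Q}_{\delta,CR}.
\]
Induction proves \eqref{eq:cacc}.

After rescaling, \eqref{eq:cacc} gives $H^1$ bounds away from the axis, and its second term prevents $L^2$ concentration at the axis. We pass to the limit in \eqref{eq:sys} using interpolants of smooth test functions supported off the axis.
\end{proof}

Let $w\ne0$ and $H(R)\lesssim R^m$ for $R\ge1$. Call $2^j$ a \emph{record scale} if $H(2^{j+i})\le2^{(m+1)i}H(2^j)$ for all $i\ge0$. These $j$ have positive lower density. Indeed, $y_j=\log_2H(2^j)-(m+1)j$ is at most $C-j$, while $\max_{i\ge j}y_i$ decreases only at records, and then by a bounded amount.

\begin{lemma}\label{lm:lower}
Let $w$ be a $k$-nonnegative discrete solution of polynomial growth. Let $Q$ be a block with $w_Q\ne0$ and $N_Q/N_T\to\infty$, and let $w$ be reduced on the smallest closed family containing $Q$. Then there is $c_1>0$ such that, for every nonempty bounded open set $O\subset Q$,
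\[
\av{|w_Q|}{2^jO}\gtrsim j^{c_1}
\]
for all $j$ in a set of positive lower density.
\end{lemma}

\begin{proof}
By \eqref{eq:order}, the family does not contain $T$, and on all of its blocks $w$ vanishes on the axis. One of them has no nonzero driver. There $w$ is homogeneous and nonzero, so $H(2^j)\gtrsim j^{c_1}$ by Lemma \ref{lm:mono}(ii).

Along record scales, every subsequence of $w(2^j\,\cdot)/H(2^j)$ has a nonzero limit point, by Lemma \ref{lm:blow}. By Lemma \ref{lm:cont}, its positivity passes across faces from drivers to driven blocks. It is therefore positive in the interior of $Q$.
\end{proof}

\subsection{A Liouville theorem at an edge}
A soft block can pass a positive flux into a stiffer one. A free block can lose this flux only through the axis or to infinity, and we now show that this is not possible.

\begin{theorem}\label{th:edge}
Every $k$-nonnegative discrete solution of polynomial growth in an edge configuration is reduced on the family of all blocks.
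\end{theorem}

\begin{proof}
Constants in this proof may depend on $w$ and $k$.

\emph{Step 1: free blocks outside $T$.} Let $P\not\subset T$ be free, and suppose that a block $Q$ with $w_Q\ne0$ drives $P$ by flux, necessarily across a face. Choose such a pair with $a_PN_P^2$ of maximal order. By \eqref{eq:order}, Lemma \ref{lm:lower} applies to $Q$. Put $\beta=2+c_1$. Choose $\gamma>0$ so small that, with $\alpha=1-\gamma$ and $\varepsilon=\gamma/8$,
\begin{equation}\label{eq:beta}
\beta\alpha>\alpha+1+\varepsilon .
\end{equation}

We first construct a subharmonic test function. Write $\rho=|x|$, $t=\log\rho$ and $\omega=\log(r/\rho)\le0$. For a large fixed $q$ and any $Z\ge1$, put
\begin{gather*}
\Psi=\rho^{-1}G(t)f(\xi),\qquad G=t^{-\beta}(1+\rho/Z)^{-q},\\
f(\xi)=q^{-1}\log(1+e^{q\xi}),\qquad\xi=\alpha t+\omega+e^{\varepsilon\omega}.
\end{gather*}
Note that $e^\xi\eqsim r/\rho^\gamma$ and $f/t\lesssim f'\le qf$. All constants below are independent of $Z$.

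Let $\Delta_S$ be the spherical Laplacian. We have $\Delta(\rho^{-1}U)=\rho^{-3}(U_{tt}-U_t+\Delta_SU)$, $\Delta_S\omega=-1$ and $|\nabla_S\omega|^2=e^{-2\omega}-1$. The function $y=-G'/G$ satisfies $y-y'\ge\beta/t$, and $y^2f-2y\alpha f'\ge-f'^2/f$. Dropping the nonnegative terms that contain $f''$, we obtain
\[
\frac{\rho^3\Delta\Psi}{G}\ge\frac{\beta f}{t}-\frac{f'^2}{f}+f'\Big(\varepsilon^2e^{\varepsilon\omega}(e^{-2\omega}-1)-\alpha-1-\varepsilon\Big).
\]
For $\omega\le-\omega_0$, with $\omega_0$ large, the term containing $\varepsilon^2$ dominates the negative terms. For $\omega\ge-\omega_0$ and $t\to\infty$ we have $f/t\to\alpha$ and $f'\to1$, so \eqref{eq:beta} applies. Hence, for large $\rho$ and $r\ge1$,
\[
\Delta\Psi\gtrsim t^{-1}(r/\rho)^\varepsilon\,\Psi/r^2\gtrsim\rho^{-2\varepsilon}\,\Psi/r^2 .
\]

On $P$ set $\widehat\Psi=\Psi$ and $r_*=r$. Beyond each face across which $P$ is driven, measure $\theta$ from that face, and let $\theta_0$ be half the angle of the adjacent wedge. On the sector $0\le\theta<\theta_0$ set
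\[
\widehat\Psi=(1-\theta/\theta_0)^q\,\Psi,\qquad r_*=r(1-\theta/\theta_0).
\]
Extend $\widehat\Psi$ by zero and cut it off radially near the origin. With $W=\widehat\Psi/r_*^2$ we have, for large $\rho$ and $r\ge1$,
\begin{equation}\label{eq:W}
|D^2\widehat\Psi|\lesssim W,\qquad\Delta\widehat\Psi\gtrsim\rho^{-2\varepsilon}W\ \text{ on }P,\qquad\Delta\widehat\Psi\gtrsim W\ \text{ on the added sectors}.
\end{equation}

Let $\mathcal U=\{\rho\ge\rho_0,\ r_*\ge\rho^{\gamma/2}\}$. Where $r_*\lesssim\rho^{\gamma/2}$, the functions $W$ and $D^2\widehat\Psi$ are $O(\rho^{-\gamma(q-2)/2})$. Since $w$ grows polynomially, we can fix $q$ so that this region contributes $O(1)$ to all integrals below, and so that these integrals converge for finite $Z$.

Test \eqref{eq:sys} with $\I\widehat\Psi$, which vanishes on the axis, and integrate $\int b\nabla w\cdot\nabla\widehat\Psi$ by parts. There are no face terms, because $\Psi$ does not depend on $\theta$ and a flux driver vanishes on the common face. With \eqref{eq:neg} and \eqref{eq:W} this gives
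\begin{equation}\label{eq:tested}
\int_{\mathcal U}|w|\Delta\widehat\Psi\lesssim C(\rho_0)+\int_{\mathcal U}|\nabla w|\,W .
\end{equation}

Cover $\mathcal U$, with bounded overlap, by balls $B$ of radius comparable to a small multiple of $r_*$. Each ball is centered on a face or stays away from the faces, and $W$ varies by a bounded factor on $2B$. Caccioppoli's inequality holds on these balls. At a driven face we apply it first to the driver, which vanishes there, and then to $P$. Together with \eqref{eq:nash} on each side, it gives
\[
\av{|\nabla w|^2}B^{1/2}\lesssim\eta\,\av{|\nabla w|^2}{2B}^{1/2}+\eta^{-3/2}r_*^{-1}\av{|w|}{2B}.
\]
Multiply by $\int_BW$, sum over the balls, and absorb the first term for a fixed small $\eta$. The last integral in \eqref{eq:tested} is then $\lesssim C(\rho_0)+\int_{\mathcal U}|w|W/r_*$. On $\mathcal U$ we have $W/r_*\lesssim\rho^{-\gamma/4}\Delta\widehat\Psi$, so this term is absorbed by the left side of \eqref{eq:tested} when $\rho_0$ is large.

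Thus $\int_{\mathcal U}|w|\Delta\widehat\Psi$ is bounded independently of $Z$. Let $O$ be the part of the added sector in $Q$ where $1/2<\rho<1$, $r>\rho/2$ and $0<\theta<\theta_0/2$. Letting $Z\to\infty$ gives
\[
\sum_jj^{1-\beta}\av{|w_Q|}{2^jO}<\infty .
\]
Since $1-\beta+c_1=-1$, this contradicts Lemma \ref{lm:lower}.

\emph{Step 2: the set $T$.} Let $\cS$ consist of the blocks outside $T$ that are related to $T$ by $\sim$. These are the flux drivers of $T$. By \eqref{eq:norm} on the axis, $\cS$ is closed, and $N_Q/N_T\to\infty$ for $Q\in\cS$. By Step 1, $w$ is reduced on $\cS$. Let $K$ be the union of $T$ and these blocks, and let $H$ refer to $K$. By \eqref{eq:sys},
\begin{equation}\label{eq:cons}
\int_Kb\nabla w\cdot\nabla\psi=0
\end{equation}
for every continuous finite element function $\psi$ on $K$ with bounded support.

Take $\psi=\I(\chi^2w)$ on $T$ and extend it to $K$. By \eqref{eq:hardy}, the extension increases the $L^2$ norm of the gradient by at most a factor $CR^\delta$. Using \eqref{eq:cacc} on $\cS$ and $2\delta\le1/10$, we obtain
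\[
\av{|\nabla w|^2}{B_R\cap K}^{1/2}\lesssim R^{-9/10}H(CR).
\]
Put $\bar w(R)=\av{bw}{B_R\cap K}$. Apply \eqref{eq:cons} with $\psi=\I\Phi_R$, then \eqref{eq:neg}, and then \eqref{eq:nash} with $\eta=R^{-1/3}$. This gives
\begin{gather*}
|\bar w(2R)-\bar w(R)|+\big|\av{b|w|}{B_R\cap K}-\bar w(R)\big|\lesssim R^{-9/10}H(CR),\\
H(R)\lesssim R^{1/2}|\bar w(R)|+R^{-1/5}H(CR).
\end{gather*}
If $H(R)\lesssim R^m$ with $m\ge7/10$, these estimates improve the exponent to $m-1/5$. After finitely many improvements we have $m<9/10$, and then $\av{|w|}{B_R\cap K}$ is bounded. By Lemma \ref{lm:lower}, $w$ vanishes on every block of $\cS$.

Now $w$ satisfies the homogeneous equation at every node of $T$. Caccioppoli's inequality and \eqref{eq:nash} give $H(R)\lesssim\eta^{-3/2}+\eta H(2R)$. Since $H(R)\lesssim R$, a small $\eta$ shows that $H$ is bounded. By Lemma \ref{lm:mono}(iii), $w$ is constant on $T$.
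\end{proof}

The axis has zero capacity in the continuous limit, but the coupling through it survives as an inequality.

\begin{lemma}\label{lm:axis}
For a sequence $k\to\infty$, let $w^{(k)}$ be $k$-nonnegative discrete solutions in a fixed edge configuration, with $H(tk)\lesssim t^m$ for $t\ge1$. Then a subsequence of $w^{(k)}(k\,\cdot)$ converges in $L^2$ on bounded sets. Its limit $w$ is nonnegative and satisfies \eqref{eq:harnack} for all face pairs. It also satisfies \eqref{eq:harnack} when $x$ is on the axis and either $j=o(x)\approx i$ or $i=o(x)\sim j$.
\end{lemma}

\begin{proof}
Theorem \ref{th:edge} and Lemmas \ref{lm:blow} and \ref{lm:cont} give all claims except the last. They also show that $w$ equals a constant $e\ge0$ on $T$ and vanishes on the flux drivers of $T$. This settles the case $i=o(x)\sim j$.

Let $P\approx T$. If $P$ is pinned, then by \eqref{eq:norm} a stiffer neighbor drives $P$ and is also related to $T$ by $\approx$. Chaining \eqref{eq:harnack} over face pairs, we see that it suffices to treat a free block $P\not\subset T$. We show that the constant value $c_P$ of $w$ on $P$ is at least $e$.

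Suppose that $c_P<e$. Let $e_k$ be the value of $w^{(k)}$ on $T$, put $v=w^{(k)}_P-e_k$, and let $H$ refer to $v$. This function is homogeneous and vanishes on the axis. For large $k$, Lemma \ref{lm:mono} gives $H(R)\gtrsim1$ for $R\ge k$, uniformly in $k$, and $H(R)\to\infty$ as $R\to\infty$.

Fix $k$. By Lemmas \ref{lm:blow} and \ref{lm:cont}, the functions $v(R\,\cdot)/H(R)$ tend to a positive constant along record scales. So $\av v{B_R\cap P}$ is positive for some large $R$. It is negative for $R=k$, and hence vanishes at some $R_k'>k$. Let $R_k''$ maximize $H(R)/R^{m+1}$ over $R\ge R_k'$.

Now let $k\to\infty$. The numbers $e_k/H(R_k'')$ are bounded, so the same two lemmas show that $v(R_k''\,\cdot)/H(R_k'')$ tends to a nonzero constant. If $R_k''\le2R_k'$, this contradicts the choice of $R_k'$. Otherwise it contradicts $H(R_k''/2)\le2^{-m-1}H(R_k'')$.
\end{proof}

\section{The Weak Maximum Principle}\label{sec:proof}

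\begin{proof}[Proof of Theorem \ref{th:main}]
We show that the sequence \eqref{eq:seq} cannot exist.

\emph{Step 1: a function with nonnegative averages.} Fix an integer $k$. Let $U_n$ be the maximum of $\av{u_n}{B(x,kh(x))\cap\Omega_i}$ over all $i$ and $x\in\Omega_i$, and let it be attained at $(x_0,i_0)$. By Lemma \ref{lm:osc}, $U_n\to1$. The function $w=U_n-u_n$ is harmonic off $D_n$. Its averages of this kind are nonnegative, and the one at $(x_0,i_0)$ is zero.

Let $\Sigma$ be the union of $D_n$ and all subsimplices of $\T_0$ of dimension at most $d-2$. Put
\[
\ell(x)=kh(x)+c_0\dist(x,\Sigma\cup\{x_0\}).
\]
Here $c_0\le1/400$ depends only on $\T_0$ and is so small that $B(x,200c_0\dist(x,\Sigma))$ meets at most one facet of $\T_0$. For large $n$, the Lipschitz constant of $\ell$ is at most $1/2$.

\emph{Step 2: selection of a point.} A \emph{state} is a pair $(x,i)$ with $x\in\Omega_i$, and its \emph{size} is
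\[
s(x,i)=\av{w^2}{B(x,\ell(x))\cap\Omega_i}^{1/2}.
\]
We allow two kinds of \emph{moves}:
\begin{itemize}
\item from $(x,i)$ to $(y,i)$, if $|x-y|\le\ell(x)$, with weight $1$;
\item from $(x,i)$ to $(x,j)$, if $i$ or $j$ owns $x$, with weight $\min\{1,a_j/a_i\}$.
\end{itemize}
Let $0<\kappa\le1/4$ be a constant, to be chosen independently of $k$ and $n$. The \emph{value} of a chain of $l\ge0$ moves is $\kappa^l$ times the product of its weights times the size of its last state.

The supremum of the values of chains starting at $(x_0,i_0)$ is finite and positive. Choose a chain that attains at least half of it. Let $(x',i')$ be its last state but one, or $(x_0,i_0)$ if it has no moves. Dividing the supremum by the factor accumulated up to $(x',i')$ gives a number $N>0$ such that
\begin{equation}\label{eq:sel}
\text{every chain starting at $(x',i')$ has value at most $N$,}
\end{equation}
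and one of the following alternatives holds.
\begin{enumerate}
\item[(A)] $s(x',i')\ge N/2$, and $w$ has mean zero on $B(x',\ell(x'))\cap\Omega_{i'}$.
\item[(B)] Some move from $(x',i')$ to a state $(x'',j)$, of weight $p$, satisfies $p\,s(x'',j)\ge N/(2\kappa)$.
\end{enumerate}

For fixed $k$ we have $\dist(x',D_n)/h(x')\to\infty$. Otherwise Lemma \ref{lm:osc} and \eqref{eq:seq} would give $w\to1$ on $B(x',3\ell(x'))$. This excludes (A), and it excludes (B) because $s(x',i')\le N$.

\emph{Step 3: normalization.} Suppose that we magnify about $x'$ and obtain cones $K_i$. Let $p_i$ be the largest product of weights over sequences of moves of the second kind that lead from the index $i'$ to $i$, each move being made at an arbitrary point of the cones. Then $N_i=N/p_i$ satisfies \eqref{eq:norm}.

The ratios of the $N_i$ belong to a finite list of monomials in the $a_i$. Hence only finitely many configurations occur, and they do not depend on $k$ or $\kappa$. The bounded changes of the $N_i$ made in Section \ref{sec:limit} depend only on the configuration.

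For the move in (B) we have $pN_j/N\lesssim1$. If $j\ne i'$, this ratio tends to zero unless
\begin{equation}\label{eq:active}
j=o(x')\approx i'\qquad\text{or}\qquad i'=o(x')\sim j .
\end{equation}

\emph{Step 4: passage to the limit.} Let $\Delta_k\in[0,\infty]$ be the limit of $\dist(x',\Sigma)/(kh(x'))$ as $n\to\infty$. We claim that, as $n$ and $k$ tend suitably to infinity, the functions $w/N_i$, magnified by $1/\ell(x')$, converge in $L^2$ on $B(x',3)\cap K_i$. We claim further that the limit is nonnegative and satisfies \eqref{eq:harnack} at $x'$ with $\rho=1$, for the pair $(i',i')$ and for the pairs $(i',j)$ in \eqref{eq:active}.

\emph{Case 1: $\limsup_k\Delta_k=\infty$.} Take a diagonal sequence along which $k\to\infty$, $k\mu\to0$ and $\dist(x',\Sigma)/(kh(x'))\to\infty$. Magnify by $1/\ell(x')$. The meshsize then tends to zero locally.

Near a single facet, $L^2$ bounds on the $w/N_i$ imply local $H^1$ bounds. Indeed, Caccioppoli's inequality for the form $A$ bounds the gradient on the side with the larger $a_iN_i^2$. By \eqref{eq:norm}, the other side then has bounded Dirichlet data or, if it is the owner, bounded flux data. Its gradient is bounded by a one-sided Caccioppoli inequality, using reflection and the operator of \cite{SZ} as an extension. So subsequences converge in $L^2_{\rm loc}$ to continuous solutions.

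Suppose that $\ell(x')/(kh(x'))\to\infty$. Then the magnified ball $B(x',100)$ avoids $\Sigma\cup\{x_0\}$ and meets at most one facet. We use the flat configuration that it determines. By \eqref{eq:sel}, the $w/N_i$ are bounded in $L^2$ on this ball. The averaging radius tends to zero, so the limit is nonnegative, and Lemma \ref{lm:flat} applies.

Suppose that $\ell(x')/(kh(x'))$ stays bounded. Then $\Sigma$ recedes to infinity and $x_0$ stays at bounded distance. Every state $(y,i)$ with $|y-x'|\le R$ is reached by $O(\log(2+R))$ moves whose weights have product $p_i$. By \eqref{eq:sel}, the limit has polynomial growth. It is $\sigma$-nonnegative for some $\sigma$, so Lemma \ref{lm:cont} applies.

\emph{Case 2: $\Delta_k$ is bounded for large $k$.} Fix such a $k$ and magnify by $1/h(x')$. By Step 2, the set $D_n$ recedes to infinity. Hence $d=3$, and we obtain an edge configuration with $|x'|\lesssim k$ and $\ell(x')\eqsim k$.

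Every state $(y,i)$ with $|y|\le tk$, $t\ge1$, is reached by $O(\log(2+t))$ moves whose weights have product $p_i$, uniformly in $k$. To see this, make all changes of index within distance $O(k)$ of the origin. Then move away from the axis to distance of order $tk$, translate inside $K_i$, and approach $y$. Passing near $x_0$ also costs only $O(\log(2+t))$ moves.

By \eqref{eq:sel}, the $w/N_i$ converge as $n\to\infty$ to a $k$-nonnegative discrete solution $w^{(k)}$ with $H(tk)\le Ct^m$, where $C$ and $m$ do not depend on $k$. Now let $k\to\infty$ and apply Lemma \ref{lm:axis}.

\emph{Step 5: contradiction.} Under (A), the limit has mean zero on $B(x',1)\cap K_{i'}$ but a positive $L^2$ norm there. This is impossible for a nonnegative function.

Under (B), the ratio $s(x'',j)/N_j$ is bounded, so either $j=i'$ or \eqref{eq:active} holds. We have $B(x'',\ell(x''))\subset B(x',3\ell(x'))$ and $s(x',i')\le N$. Therefore \eqref{eq:harnack} gives $1/(2\kappa)\le C_*$, where $C_*$ depends only on the finite list of configurations. Choosing $\kappa<1/(2C_*)$ completes the proof.
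\end{proof}

By duality, the discrete boundary flux is controlled in total variation.

\begin{corollary}
Under the assumptions of Theorem \ref{th:main}, every $u\in\V$ that vanishes on $\Gamma_D$ satisfies
\[
\sum_{z\in\Gamma_D}|A(u,\phi_z)|\le C\sum_{z\notin\Gamma_D}|A(u,\phi_z)| .
\]
In particular, the left side is at most $C\|f\|_{L^1(\Omega)}$ for the finite element solution with source $f$ and homogeneous boundary conditions.
\end{corollary}

\begin{proof}
Let $v$ be harmonic off $\Gamma_D$, with $v(z)=\operatorname{sign}A(u,\phi_z)$ at the nodes of $\Gamma_D$. Expand $A(u,v)=0$ in the nodal basis and use $\|v\|_{L^\infty}\le C$.
\end{proof}

\section{An Example}\label{sec:ex}

The constant in Theorem \ref{th:main} cannot depend on $C_0$ alone. Let $x_i=(i,0)$ and $y_i=(i+1,1)$ for $0\le i\le m$. Let $\T=\T_0$ consist of the $M=2m$ congruent triangles $[x_i,y_i,y_{i+1}]$ and $[x_i,x_{i+1},y_{i+1}]$, $0\le i<m$. Give them the coefficients $\varepsilon^i$ and $\varepsilon^m$, respectively. Take $\Gamma_D=[x_0,x_m]\cup[x_0,y_0]$, with $g(x_i)=0$ and $g(y_0)=1$.

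Write $v_i=u_h(y_i)$. The energy of the triangle $[x_i,y_i,y_{i+1}]$ is
\[
\tfrac12\varepsilon^i\big((v_{i+1}-v_i)^2+(2v_i-v_{i+1})^2\big).
\]
Divide the equation at $y_{i+1}$ by $\varepsilon^i$ and let $\varepsilon\to0$. The system tends to the invertible system $2v_{i+1}=3v_i$, so $v_m\to(3/2)^m$. Hence $C\ge(3/2)^{M/2}$ on these grids, although the exact solution takes values in $[0,1]$.

\section{Conclusion}

For a fixed initial triangulation, linear finite elements on quasi-uniform or mildly graded grids satisfy a weak maximum principle whose constant is independent of all coefficient jumps, in two and three dimensions. Cross points and edge contacts can destroy the uniform stability of standard multilevel decompositions, but they do not destroy pointwise stability. Our argument gives no explicit upper bound for the constant, and it does not cover bisection grids with unrestricted grading.

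\end{document}
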